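# Embedding Dimension in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of $X\perp\!\!\!\perp Y\mid Z$ that adjusts for an embedding of $Z$ is biased when the embedding misses correlated parts of the two regressions on $Z$. We ask how many coordinates an embedding needs to make this bias small for two whole linear classes of summaries of $X$ and $Y$, when adjustment is by least squares. Under the null hypothesis, the answer is governed by the canonical correlations $c_1\ge c_2\ge\cdots$ of $X$ and $Y$, however complex $Z$ is. For every distribution, the smallest bias attainable with $d$ possibly noisy coordinates lies between $c_{d+1}$ and the geometric mean $(c_1\cdots c_{d+1})^{1/(d+1)}$, and is at most $\sqrt{c_{d+1}}$. The geometric mean is the best possible homogeneous bound, constant included, and the exponent $1/2$ is also optimal. The upper bounds are achieved by noisy prognostic scores, obtained from any stationary point of a penalised information bottleneck. Such an embedding can have negligible bias while being maximally insufficient for both $X$ and $Y$.

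## 1 Introduction

Conditional independence (CI) hypotheses are increasingly posed about texts and images. To test $H_0\colon X\perp\!\!\!\perp Y\mid Z$ for such data, an analyst computes numerical summaries of $X$ and $Y$, regresses them on an embedding $\psi$ of $Z$, and correlates the residuals. Thams and Lundborg (2026) show that, under $H_0$, the residual covariance equals the covariance of the parts of the two regressions on $Z$ that $\psi$ discards. An embedding may therefore lose a great deal and still give a valid test, provided that the two losses are uncorrelated.

This raises a quantitative question: how small can such an embedding be? For one pair of summaries $f(X)$ and $g(Y)$, a single coordinate is enough, namely the prognostic score $\mathbb E[f(X)\mid Z]$. But when $X$ and $Y$ are themselves texts, one embedding has to serve many summaries, such as all linear combinations of several hundred features. Keeping a score for every feature is wasteful, and the obvious economy can fail badly.

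**Example 1.1.** Let $Z=(Z_0,Z_1,Z_2)$, $\varepsilon_X$ and $\varepsilon_Y$ consist of independent standard normal variables, and let
$$X=(Z_0+Z_1,\ Z_0-Z_1+\sqrt2\,\varepsilon_X),\qquad Y=(Z_0+Z_2,\ Z_0-Z_2+\sqrt2\,\varepsilon_Y).$$
Then $H_0$ holds. The only nonzero canonical correlation of $X$ and $Y$ is $3/4$, attained by $2X_1+X_2$ and $2Y_1+Y_2$. It is tempting to adjust for the prognostic scores of these two variates, $3Z_0+Z_1$ and $3Z_0+Z_2$. Their difference is $X_1-Y_1$, so $X_1$ and $Y_1$ then have the same nonzero residual. The adjustment raises the largest correlation from $3/4$ to $1$. Adjusting for $Z_0$ alone lowers it to $0$.

When only $d$ canonical correlations are nonzero, as here, a classical projection argument finds $d$ coordinates that remove all bias. This argument is unstable: if the remaining canonical correlations are positive, however small, it uses a coordinate for each of them.

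We prove that there is nevertheless a stable bound, free of the dimensions of $X$, $Y$ and $Z$ and of all condition numbers. Section 2 states it and derives rates. Section 3 constructs the embedding. Section 4 shows that the bounds are sharp, and that they do not extend to summaries chosen as a function of the embedding.

### 1.1 Related work

**Sufficient and deconfounding representations.** Simnacher et al. (2026), Bing et al. (2026) and Freyaldenhoven (2026) justify adjustment for a representation through sufficiency conditions. Thams and Lundborg (2026, Corollary 2.4) bound the bias over two classes by the geometric mean of two worst-case partial $R^2$ values. That bound can equal one when ours is zero (Example 2.4). D'Amour and Franks (2021) describe the one-dimensional linear scores with uncorrelated discarded parts, for one treatment, one outcome and Gaussian covariates. Their scores may contain a component unrelated to both regressions, which anticipates our use of noise.

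**Canonical correlations and compression.** The exact finite-rank case follows from the predictor spaces of stochastic realization theory (Akaike, 1975; Lindquist and Picci, 2015): one projects the regressions of one class onto the span of those of the other. Our lower bound is the usual Eckart–Young argument. It is attainable when the adjusting variable may be built from $X$ and $Y$, as in the common information problems of Sula and Gastpar (2021). Here that variable must be computed from a given $Z$. Our objective adds a trace penalty to the Gaussian information bottleneck of Chechik et al. (2005), and its gradient is a Gaussian instance of the relation between information and mean squared error (Guo et al., 2005). Sketching bounds for matrix products (Cohen et al., 2016) depend on the stable ranks of the factors, whereas ours depend only on the product. We know of no earlier version of either upper bound in Theorem 2.2.

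### 1.2 Notation

The variables $X$, $Y$ and $Z$ take values in arbitrary measurable spaces. We fix nonzero linear spaces $\mathcal F$ and $\mathcal G$ of centred, square-integrable functions of $X$ and of $Y$, possibly of infinite dimension. We write $\langle f,g\rangle=\mathbb E[fg]$, $\|f\|^2=\mathbb E[f^2]$ and $\bar f=\mathbb E[f\mid Z]$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order.

An *embedding of dimension $d$* is a centred, square-integrable vector $\psi=\psi(Z,U)\in\mathbb R^d$, where $U$ is independent of $(X,Y,Z)$. Let $\Pi_\psi$ be the least squares projection onto its coordinates, and put
$$r_\psi(f)=f-\Pi_\psi f,\qquad \sigma_\psi(f)=\|r_\psi(f)\|,\qquad \Delta_\psi(f)=\bar f-\Pi_\psi f .$$
Least squares is the adjustment used in most experiments of Thams and Lundborg (2026). Some restriction on the regression is needed for dimension to matter, since one real number can encode a whole text. Appendix A contains the proofs.

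## 2 The smallest bias in a given dimension

### 2.1 Definition and main bound

Since $f-\bar f$ is orthogonal to every square-integrable function of $(Z,U)$,
$$\langle r_\psi(f),r_\psi(g)\rangle=\mathbb E[\operatorname{Cov}(f,g\mid Z)]+\langle\Delta_\psi(f),\Delta_\psi(g)\rangle .\tag{1}$$
This is the least squares form of the identity of Thams and Lundborg (2026). Its last term is the error due to the embedding.

**Definition 2.1 (Bias).** With $0/0:=0$, let
$$b_\psi=\sup_{f\in\mathcal F,\,g\in\mathcal G}\frac{|\langle\Delta_\psi(f),\Delta_\psi(g)\rangle|}{\sigma_\psi(f)\,\sigma_\psi(g)},\qquad \beta_d=\inf\{b_\psi:\psi\text{ has dimension }d\}.$$

Under $H_0$, $b_\psi$ is the largest partial correlation of a summary of $X$ with a summary of $Y$. Under an alternative, it bounds how much of the true signal the embedding can cancel.

We compare $\beta_d$ with the singular values of the form $(f,g)\mapsto\langle\bar f,\bar g\rangle$,
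$$c_j=\sup_{\substack{\mathcal F'\subseteq\mathcal F\\ \dim\mathcal F'=j}}\ \min_{\substack{f\in\mathcal F'\\ \|f\|=1}}\ \sup_{\substack{g\in\mathcal G\\ \|g\|=1}}\langle\bar f,\bar g\rangle\in[0,1],\tag{2}$$
where $c_j=0$ if $j>\dim\mathcal F$. Under $H_0$ we have $\langle\bar f,\bar g\rangle=\mathbb E[fg]$. The $c_j$ are then the canonical correlations of the two classes, and depend only on the law of $(X,Y)$.

**Theorem 2.2 (Dimension bound).** *For every distribution of $(X,Y,Z)$ and every $d\ge0$,*
$$c_{d+1}\ \le\ \beta_d\ \le\ \min\Big\{(c_1c_2\cdots c_{d+1})^{1/(d+1)},\ \sqrt{c_{d+1}}\Big\}.\tag{3}$$
*The upper bound is met by an embedding with coordinates $\psi_j=h_j(Z)+\nu_jU_j$, where $U\sim N(0,I_d)$, $\nu_j\ge0$, and each $h_j$ lies in the closure of $\{\bar f:f\in\mathcal F\}$.*

The noise is usually dispensable. The bias depends only on second moments, so $U$ can be replaced by $d$ centred orthonormal functions of $Z$ that are orthogonal to all $\bar f$ and $\bar g$. For finite-dimensional classes, such functions exist whenever $\dim L^2(P_Z)>\dim\mathcal F+\dim\mathcal G+d$.

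### 2.2 Rates and examples

The two sides of (3) have the same order whenever the $c_j$ decay polynomially.

**Corollary 2.3 (Rates).**

1. *If $c_j\le\kappa j^{-\alpha}$ for all $j$, with $\alpha>0$, then $\beta_d\le e^\alpha\kappa(d+1)^{-\alpha}$. In particular, $\beta_d=O(d^{-\alpha})$ if and only if $c_j=O(j^{-\alpha})$.*
2. *Under $H_0$, $\beta_d^2\le\chi^2/(d+1)$, where $\chi^2$ is the chi-squared divergence of $P_{X,Y}$ from $P_X\otimes P_Y$.*
3. *There are embeddings of dimension $o(n)$ with bias $o(n^{-1/2})$ if and only if $c_j=o(j^{-1/2})$.*

Part 3 says exactly when the bias can be made negligible relative to the sampling error of $n$ observations, while spending a vanishing share of the degrees of freedom on adjustment. No part asks the embedding to predict $X$ or $Y$ well.

**Example 2.4 (Validity without sufficiency).** Take any distribution satisfying $H_0$. Append an independent vector $Z_X\sim N(0,I_k)$ to both $X$ and $Z$, and add its coordinates to $\mathcal F$. Do the same for $Y$ with an independent $Z_Y$. The $c_j$, and hence the bounds (3), do not change. If $d<k$, every embedding is uncorrelated with some nonzero linear function $f$ of $Z_X$, whose partial $R^2$, $\|\Delta_\psi(f)\|^2/\sigma_\psi^2(f)$, equals one. The same holds for $Y$.

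For Gaussian data, the theorem also controls nonlinear dependence. Let $\rho^{\max}_\psi$ be the supremum of the absolute correlation of $f-\mathbb E[f\mid\psi]$ and $g-\mathbb E[g\mid\psi]$ over all square-integrable $f(X,\psi)$ and $g(Y,\psi)$. This is the strongest measure of Thams and Lundborg (2026, Example 2.2(a)), and it vanishes exactly when $X\perp\!\!\!\perp Y\mid\psi$.

**Corollary 2.5 (Gaussian data).** *Let $X,Y,Z$ be jointly Gaussian vectors satisfying $H_0$, and let $c_j$ be the linear canonical correlations of $X$ and $Y$. Some $d$-dimensional affine function $\psi$ of $Z$ and independent Gaussian noise has $\rho_\psi^{\max}$ at most the right-hand side of (3).*

## 3 Constructing the embedding

### 3.1 Adding noise to prognostic scores

In Sections 3.1 and 3.2, let the classes have finite orthonormal bases, collected in random vectors $F\in\mathbb R^p$ and $G\in\mathbb R^q$. Put $M=\mathbb E[F\mid Z]$ and
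$$K=\mathbb E[MM^\top],\qquad C=\mathbb E[MG^\top],\qquad N=I-K,\qquad L=K-CC^\top .$$
The singular values of $C$ are the $c_j$. The matrices $N$ and $L$ are the covariances of $F-M$ and $M-CG$, so both are positive semidefinite.

Given $\Gamma\succeq0$ of rank $m$, write $\Gamma=WW^\top$ with $W\in\mathbb R^{p\times m}$ and define
$$\psi_\Gamma=W^\top M+U,\qquad U\sim N(0,I_m).$$
The eigenvectors of $\Gamma$ select $m$ summaries of $X$. The eigenvalues set the precision with which their prognostic scores (Hansen, 2008) are recorded.

### 3.2 Meeting a tolerance

For a tolerance $t\in(0,1)$, consider the objective
$$J_t(\Gamma)=t^2\operatorname{tr}(N\Gamma)-(1-t^2)\log\det(I+K\Gamma)+\log\det(I+L\Gamma).$$
Call $\Gamma\succeq0$ *stationary* if $\nabla J_t(\Gamma)\succeq0$ and $\nabla J_t(\Gamma)\,\Gamma=0$. These are the first-order conditions for a minimum over the semidefinite cone.

**Theorem 3.1 (Stationary points).** *If $\Gamma$ is stationary, then $b_{\psi_\Gamma}\le t$. If moreover $\Gamma$ has rank $m\ge1$, then*
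$$c_1\cdots c_m>t^m\qquad\text{and}\qquad c_m>t^2 .$$
*Every local minimiser of $J_t$ is stationary, and a minimiser exists if $N\succ0$.*

The first stationarity condition turns out to be the bias constraint itself. The second says that precision is spent only on summaries whose bias is exactly $t$, and this forces the rank to be small. Neither a rank constraint nor a global optimum is needed.

For Gaussian data and linear classes,
$$J_t(\Gamma)=t^2\operatorname{tr}(N\Gamma)+2t^2I(\psi_\Gamma;Z)-2I(\psi_\Gamma;Y),$$
where $I(\cdot\,;\cdot)$ is mutual information. The last two terms form an information bottleneck. On their own, they would retain every direction of $M$ that predicts $Y$ well, even if its effect on $X$ is tiny. The trace penalty makes those directions expensive.

If $F'$ is a replicate of $F$, conditionally independent of $(F,G)$ given $Z$, then $K=\mathbb E[F'F^\top]$ and $C=\mathbb E[F'G^\top]$, as in Thams and Lundborg (2026, Proposition B.2). Replicates thus identify $J_t$ without a model of $Z$. Only the $m$ selected summaries then have to be regressed on $Z$.

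### 3.3 Extending a pretrained embedding

Let $\psi_0(Z)$ be a given embedding. Define $c_j(\psi_0)$ by (2) with the classes $r_{\psi_0}(\mathcal F)$ and $r_{\psi_0}(\mathcal G)$. Under $H_0$, these are the partial canonical correlations given $\psi_0$.

**Corollary 3.2 (Missing coordinates).** *The infimum of $b_{(\psi_0,\psi)}$ over embeddings $\psi$ of dimension $d$ satisfies (3) with $c_j(\psi_0)$ in place of $c_j$.*

Under $H_0$, the law of the embedded data $(X,Y,\psi_0)$ therefore bounds, from both sides, the number of coordinates that must be added to reach a given bias.

## 4 Worst cases

### 4.1 Sharpness for Gaussian data

**Theorem 4.1 (Sharpness).** *Let $d\ge1$. The following hold for jointly Gaussian vectors satisfying $H_0$, with the linear classes.*

1. *Let $s_1\ge\cdots\ge s_{d+1}>0$ and $\epsilon\in(0,1)$. For all sufficiently small $\eta>0$, there is a distribution with $c_j=\eta s_j$ for $j\le d+1$ and*
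$$\beta_d\ge(1-\epsilon)(c_1\cdots c_{d+1})^{1/(d+1)}.$$
*For the same law of $(X,Y)$, the conditioning variable $Z=X$ gives $\beta_d=c_{d+1}$.*
2. *There are distributions with $c_{d+1}>0$ arbitrarily small and $\beta_d\ge\sqrt{c_{d+1}}/6$.*

These lower bounds cover nonlinear and randomised embeddings. By part 1, no upper bound that is homogeneous of degree one in $(c_1,\dots,c_{d+1})$ improves on the geometric mean at any positive argument. Taking $s_j=j^{-\alpha}$ and $d\to\infty$ shows that the factor $e^\alpha$ in Corollary 2.3 is optimal too.

### 4.2 Summaries that depend on the embedding

Theorem 2.2 allows all centred square-integrable functions of $X$ and of $Y$. The measure $\rho_\psi^{\max}$ also lets the summaries vary with the value of $\psi$. For non-Gaussian data, this changes the answer.

**Proposition 4.2 (Adaptive summaries).** *There is a distribution satisfying $H_0$, with $\sum_jc_j^2<\infty$ for the full classes, such that $\rho_\psi^{\max}\ge3/67$ whenever the conditional law of $Z$ given $\psi$ is almost surely absolutely continuous with respect to the law of $Z$.*

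The condition holds for every embedding with countably many values. It also holds for every embedding $h(Z)+U$ with nondegenerate Gaussian noise, in any dimension.

## 5 Discussion

Under $H_0$, the dimension needed for a nearly unbiased least squares test is controlled by the dependence between $X$ and $Y$. Their individual dependence on $Z$, which determines the dimension needed for sufficiency, can move the optimal bias only within the interval (3).

These are population results. The embedding still requires $d$ regressions on $Z$, so it does not evade the hardness theorem of Shah and Peters (2020), and we have not analysed the effect of estimating them. The geometric mean is shown to be exact only in the limit of weak dependence. We have not determined the worst case for each individual sequence of large canonical correlations.

## Appendix A. Proofs

We use throughout that $\Pi_\psi f=\Pi_\psi\bar f$, so that $\Delta_\psi(f)=r_\psi(\bar f)$ and $\sigma_\psi^2(f)=\|f-\bar f\|^2+\|\Delta_\psi(f)\|^2$. In particular, $b_\psi\le1$ and
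$$|\langle\Delta_\psi(f),\Delta_\psi(g)\rangle|\le b_\psi\,\sigma_\psi(f)\,\sigma_\psi(g)\le b_\psi\|f\|\|g\|.\tag{A.1}$$

### A.1 Proof of Theorem 3.1

For $R\succeq0$, define the positive semidefinite matrix
$$R_\Gamma:=R-RW(I+W^\top RW)^{-1}W^\top R=(I+R\Gamma)^{-1}R=R(I+\Gamma R)^{-1}.\tag{A.2}$$
It is the gradient of $\Gamma\mapsto\log\det(I+R\Gamma)$. Hence
$$\nabla J_t(\Gamma)=t^2(N+K_\Gamma)-(K_\Gamma-L_\Gamma).\tag{A.3}$$

*Existence.* At a local minimiser, the derivative of $J_t$ is nonnegative in every positive semidefinite direction, so $\nabla J_t(\Gamma)\succeq0$. Rescaling $\Gamma$ gives $\operatorname{tr}(\nabla J_t(\Gamma)\Gamma)=0$, and therefore $\nabla J_t(\Gamma)\Gamma=0$. Since $K\preceq I$ and $L\succeq0$,
$$J_t(\Gamma)\ge t^2\lambda_{\min}(N)\operatorname{tr}\Gamma-p\log(1+\operatorname{tr}\Gamma).$$
If $N\succ0$, the continuous function $J_t$ thus has compact sublevel sets and attains its minimum.

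*The bias.* Let $\psi=\psi_\Gamma$. By (A.2), the residual covariance of $M$ after regression on $\psi$ is $K_\Gamma$. Regressing $M$ and $\psi$ on $G$ leaves $M-CG$ and $W^\top(M-CG)+U$. The residual covariance of $M$ after regression on $(G,\psi)$ is therefore $L_\Gamma$.

Fix $f=a^\top F$. Then $\sigma_\psi^2(f)=a^\top(N+K_\Gamma)a$. Moreover, $\langle\Delta_\psi(f),\Delta_\psi(g)\rangle=\langle r_\psi(a^\top M),r_\psi(g)\rangle$, so
$$\sup_{g\in\mathcal G}\frac{\langle\Delta_\psi(f),\Delta_\psi(g)\rangle^2}{\sigma^2_\psi(g)}$$
is the squared norm of the projection of $r_\psi(a^\top M)$ onto $r_\psi(\mathcal G)$. This is the drop in the residual variance of $a^\top M$ when $G$ is added to $\psi$, namely $a^\top(K_\Gamma-L_\Gamma)a$. By (A.3), $b_\psi\le t$ is equivalent to $\nabla J_t(\Gamma)\succeq0$.

*Reduction to full rank.* Let $\Gamma$ be stationary of rank $m\ge1$. Rotate $F$ so that $\Gamma$ vanishes outside its leading $m\times m$ block. Then the leading block of $\nabla J_t(\Gamma)$ is zero. By the first expression in (A.2), the leading block of $R_\Gamma$ is obtained by applying (A.2) to the leading blocks of $R$ and $\Gamma$.

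From now on, let $K,L,N,\Gamma$ denote these blocks, and let $C_0$ consist of the first $m$ rows of $C$. We have $\Gamma\succ0$, $N=I-K$, $K-L=C_0C_0^\top$ and
$$K_\Gamma-L_\Gamma=t^2(N+K_\Gamma).\tag{A.4}$$
Deleting rows cannot increase singular values, so the $j$th singular value of $C_0$ is at most $c_j$.

*The product bound.* Multiply (A.4) by $I+K\Gamma$ on the left and by $I+\Gamma L$ on the right. The left-hand side becomes $K(I+\Gamma L)-(I+K\Gamma)L=K-L$. Since $(I+K\Gamma)(N+K_\Gamma)=I+K\Gamma N$, we obtain
$$C_0C_0^\top=t^2(I+K\Gamma N)(I+\Gamma L).$$
Taking determinants gives
$$\det(C_0C_0^\top)=t^{2m}\det(I+\Gamma NK)\det(I+\Gamma L).$$
Both $NK=K-K^2$ and $L$ are positive semidefinite, so both determinants on the right are at least one. If both equalled one, then $K=K^2$ and $L=0$. The projection $K=C_0C_0^\top$ would then have determinant $t^{2m}\in(0,1)$, which is impossible. Hence $(c_1\cdots c_m)^2\ge\det(C_0C_0^\top)>t^{2m}$.

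*The bound on $c_m$.* We now know that $K\succeq C_0C_0^\top\succ0$, so $K_\Gamma=(K^{-1}+\Gamma)^{-1}\prec K$. With $s=1-t^2$, (A.4) reads
$$sK_\Gamma=t^2N+L_\Gamma .$$
First, this gives $sK\succ t^2(I-K)$, that is, $K\succ t^2I$. Second, it gives $L_\Gamma\preceq sK_\Gamma$. With $E=I+L^{1/2}\Gamma L^{1/2}$ we have $L_\Gamma=L^{1/2}E^{-1}L^{1/2}$, so the second inequality says that $\|E^{-1/2}L^{1/2}K_\Gamma^{-1/2}\|^2\le s$. Equivalently,
$$L^{1/2}(K^{-1}+\Gamma)L^{1/2}\preceq s\,(I+L^{1/2}\Gamma L^{1/2}).$$
As $s<1$, it follows that $L^{1/2}K^{-1}L^{1/2}\preceq sI$, that is, $L\preceq sK$. Thus
$$C_0C_0^\top=K-L\succeq t^2K\succ t^4I,$$
and $c_m>t^2$. ∎

### A.2 Proof of Theorem 2.2

Let $\mathcal H$ be the Hilbert space of centred square-integrable functions of $Z$. Let $\mathcal S_d$ be the set of self-adjoint operators on $\mathcal H$ with $0\preceq S\preceq I$ and rank at most $d$.

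**Lemma A.1.** *For an embedding $\psi$ of dimension at most $d$, the operator $Sh=\mathbb E[\Pi_\psi h\mid Z]$ lies in $\mathcal S_d$, and*
$$\sigma_\psi^2(f)=\|f\|^2-\langle\bar f,S\bar f\rangle,\qquad\langle\Delta_\psi(f),\Delta_\psi(g)\rangle=\langle\bar f,(I-S)\bar g\rangle .$$
*Every $S\in\mathcal S_d$ arises from an embedding $\psi_j=h_j+\nu_jU_j$, $j\le d$, with $h_j$ in the range of $S$. The set $\mathcal S_d$ is compact in the weak operator topology.*

*Proof.* The first claims follow from $\langle h,Sh'\rangle=\langle\Pi_\psi h,\Pi_\psi h'\rangle$. Conversely, let $S$ have nonzero eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$. The variables $\psi_j=\sqrt{\lambda_j}\,e_j+\sqrt{1-\lambda_j}\,U_j$ are orthonormal and induce $S$. Any remaining coordinates can be pure noise.

The positive contractions form a compact set in the weak operator topology. Among them, rank at most $d$ is the closed condition that $\det(\langle h_i,Sh_j\rangle)_{i,j\le d+1}=0$ for all $h_1,\dots,h_{d+1}\in\mathcal H$. ∎

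*Lower bound.* Let $\psi$ have dimension $d$. Every $(d+1)$-dimensional subspace of $\mathcal F$ contains a unit vector $f$ with $\Pi_\psi f=0$. For this $f$ and every unit $g$, (A.1) gives $\langle\bar f,\bar g\rangle=\langle\Delta_\psi(f),\Delta_\psi(g)\rangle\le b_\psi$. By (2), $c_{d+1}\le b_\psi$.

*Upper bound.* Let $t_*$ be the right-hand side of (3). Since $b_\psi\le1$, we may assume $t_*<1$. Fix nonzero finite-dimensional subspaces $\mathcal F'\subseteq\mathcal F$ and $\mathcal G'\subseteq\mathcal G$, and $\delta\in(0,1-t_*)$. Replace an orthonormal basis $F$ of $\mathcal F'$ by
$$(1-\delta)F+\sqrt{1-(1-\delta)^2}\;\xi,$$
where $\xi$ is an independent standard normal vector appended to $X$. This preserves the norms of the summaries and multiplies their regressions on $Z$ by $1-\delta$. The new problem has $N\succ0$, and its singular values are at most the $c_j$.

Apply Theorem 3.1 with $t=t_*+\delta$ to obtain a stationary point of rank $m$. If $m\ge d+1$, monotonicity of the $c_j$ would give both $(c_1\cdots c_{d+1})^{1/(d+1)}>t$ and $\sqrt{c_{d+1}}>t$, contradicting $t>t_*$. So $m\le d$. By Lemma A.1, there is an $S\in\mathcal S_d$, with range in $\{\bar f:f\in\mathcal F\}$, such that
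$$(1-\delta)^2\langle\bar f,(I-S)\bar g\rangle^2\le(t_*+\delta)^2\big(\|f\|^2-(1-\delta)^2\langle\bar f,S\bar f\rangle\big)\big(\|g\|^2-\langle\bar g,S\bar g\rangle\big)$$
for all $f\in\mathcal F'$ and $g\in\mathcal G'$.

These operators form a net as $\mathcal F'$ and $\mathcal G'$ increase and $\delta\downarrow0$. Take the limit of a subnet that converges in the weak operator topology. It lies in $\mathcal S_d$, has range in the closure of $\{\bar f:f\in\mathcal F\}$, and satisfies the last display with $\delta=0$ for all $f\in\mathcal F$ and $g\in\mathcal G$. Lemma A.1 turns it into an embedding of the stated form with $b_\psi\le t_*$. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 2.3.* Part 1 follows from (3) and $m!\ge(m/e)^m$.

For part 2, assume $\chi^2<\infty$. Given finite orthonormal families $(f_i)$ in $\mathcal F$ and $(g_j)$ in $\mathcal G$, the products $f_ig_j$ are orthonormal and centred under $P_X\otimes P_Y$. Bessel's inequality gives $\sum_{i,j}\mathbb E[f_ig_j]^2\le\chi^2$. Taking the supremum over the families yields $\sum_jc_j^2\le\chi^2$. Now apply the inequality of arithmetic and geometric means to (3).

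For part 3, if $d_n=o(n)$ and $\beta_{d_n}=o(n^{-1/2})$, then eventually $c_n\le c_{d_n+1}\le\beta_{d_n}$. Conversely, if $\sqrt j\,c_j\to0$, then
$$\beta_{m-1}\le(m!)^{-1/(2m)}\,\frac1m\sum_{j\le m}\sqrt j\,c_j=o(m^{-1/2}).$$
Thus $\sqrt n\,\beta_{\lfloor\delta n\rfloor}\to0$ for every $\delta>0$, and also when $\delta=\delta_n$ tends to zero slowly enough. ∎

*Proof of Corollary 2.5.* Apply Theorem 2.2 to the centred linear functions. The $h_j$ are affine in $Z$, so $(X,Y,\psi)$ is Gaussian. Given $\psi$, the pair $(X,Y)$ is Gaussian with largest canonical correlation $b_\psi$. The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence
$$|\operatorname{Cov}(f,g\mid\psi)|\le b_\psi\sqrt{\operatorname{Var}(f\mid\psi)\operatorname{Var}(g\mid\psi)}$$
for all square-integrable $f(X,\psi)$ and $g(Y,\psi)$. Take expectations and use the Cauchy–Schwarz inequality. ∎

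*Proof of Corollary 3.2.* Apply Theorem 2.2 to the variables $(X,Z)$ and $(Y,Z)$ with the classes $r_{\psi_0}(\mathcal F)$ and $r_{\psi_0}(\mathcal G)$. If $\psi$ is uncorrelated with $\psi_0$, then $\Pi_{(\psi_0,\psi)}=\Pi_{\psi_0}+\Pi_\psi$, so the bias of $\psi$ in this problem is $b_{(\psi_0,\psi)}$. Replacing an arbitrary $\psi$ by $r_{\psi_0}(\psi)$ leaves $b_{(\psi_0,\psi)}$ unchanged, which proves the lower bound. The embedding supplied by the theorem has each $h_j$ in the closure of $\Delta_{\psi_0}(\mathcal F)$. It is therefore uncorrelated with $\psi_0$, which proves the upper bound. ∎

### A.4 Proof of Theorem 4.1

For $k\times k$ matrices $A$ and $B$ of norm at most one, let
$$X=A^\top Z+(I-A^\top A)^{1/2}\varepsilon_X,\qquad Y=B^\top Z+(I-B^\top B)^{1/2}\varepsilon_Y,$$
with independent $Z,\varepsilon_X,\varepsilon_Y\sim N(0,I_k)$. Then $H_0$ holds, and the $c_j$ are the singular values of $A^\top B$. For any embedding of dimension $d$, the covariance $Q$ of $r_\psi(Z)$ belongs to
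$$\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{rank}(I-Q)\le d\}.$$
By (A.1),
$$\beta_d\ge\min_{Q\in\mathcal Q}\|A^\top QB\|.\tag{A.5}$$

*Part 1.* Let $k=d+1$ and $\gamma=(s_1\cdots s_k)^{1/k}$. By the geometric mean decomposition (Jiang et al., 2005), there is a real lower triangular matrix $T$ with singular values $s_1,\dots,s_k$ and all diagonal entries equal to $\gamma$. Put $D_\tau=\operatorname{diag}(\tau^{-1},\dots,\tau^{-k})$. We claim that
$$\liminf_{\tau\downarrow0}\ \min_{Q\in\mathcal Q}\|D_\tau QD_\tau^{-1}T\|\ge\gamma .\tag{A.6}$$

Otherwise there are $\tau_n\downarrow0$, $Q_n\in\mathcal Q$ and $\gamma'<\gamma$ such that $O_n=D_{\tau_n}Q_nD_{\tau_n}^{-1}$ satisfies $\|O_nT\|\le\gamma'$. Since $T$ is invertible, the $O_n$ are bounded. Pass to a subsequence along which $O_n\to O$ and $Q_n\to Q$. For $i<j$,
$$(O_n)_{ij}=\tau_n^{j-i}(Q_n)_{ij}\to0,\qquad (Q_n)_{ji}=\tau_n^{j-i}(O_n)_{ji}\to0 .$$
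So $O$ is lower triangular, and the symmetric matrix $Q$ is diagonal with the same diagonal as $O$. Each $Q_n$ has norm one because $\operatorname{rank}(I-Q_n)<k$. Hence $Q_{ii}=1$ for some $i$. Then $(OT)_{ii}=\gamma$, contradicting $\|OT\|\le\gamma'$.

Fix $\tau$ such that the minimum in (A.6) is at least $(1-\epsilon)\gamma$. For all small $\eta$, the matrices $A=\sqrt\eta\,D_\tau$ and $B=\sqrt\eta\,D_\tau^{-1}T$ have norm at most one. They give $c_j=\eta s_j$, and (A.5) gives $\beta_d\ge(1-\epsilon)\eta\gamma$.

If instead $Z=X$, let $(f_j,g_j)_{j\le k}$ be the canonical pairs and take $\psi=(f_1,\dots,f_d)$. The residuals of $\mathcal F$ are the multiples of $f_k$. The residuals of the $g_j$ are mutually orthogonal, and only $r_\psi(g_k)=g_k$ is correlated with $f_k$. Thus $b_\psi=c_{d+1}$, which matches the lower bound in (3).

*Part 2.* For $\tau\in(0,1)$, let $A$ and $B$ be block diagonal, each with $d$ copies of
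$$A_0=\begin{pmatrix}\tau&0\\0&1\end{pmatrix}\qquad\text{and}\qquad B_0=\frac12\begin{pmatrix}1&0\\1&\tau\end{pmatrix},$$
respectively. Both have norm at most one. The matrix $A_0B_0$ has determinant $\tau^2/4$ and norm at least $1/2$, so $0<c_{d+1}\le\tau^2/2$.

Every $Q\in\mathcal Q$ has trace at least $d$, so one of its $2\times2$ diagonal blocks $R$ has trace at least one. The corresponding block of $2A^\top QB$ is
$$E=\begin{pmatrix}\tau(R_{11}+R_{12})&\tau^2R_{12}\\ R_{12}+R_{22}&\tau R_{22}\end{pmatrix}.$$
Therefore
$$1\le\operatorname{tr}R=E_{11}/\tau-E_{21}+2E_{22}/\tau\le4\|E\|/\tau .$$
By (A.5), $\beta_d\ge\tau/8\ge\sqrt{c_{d+1}/32}\ge\sqrt{c_{d+1}}/6$. ∎

### A.5 Proof of Proposition 4.2

We adapt the hidden path model of Arias-Castro et al. (2008). With probability $1/2$, let $Z$ be the empty set. Otherwise let $Z$ be the set of nonempty finite prefixes of an infinite sequence of fair bits. For every nonempty finite binary string $v$, put
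$$X_v=\tfrac12\mathbf 1\{v\in Z\}+\xi_v,\qquad Y_v=\tfrac12\mathbf 1\{v\in Z\}+\xi_v',$$
with independent standard normal noise. Then $H_0$ holds.

Restrict $X$ and $Y$ to strings of length at most $k$. Let $\ell_X$, $\ell_Y$ and $\ell_{XY}$ be the marginal and joint likelihood ratios with respect to pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Since $\ell_X,\ell_Y\ge1/2$, the chi-squared divergence of the restricted pair satisfies
$$1+\chi_k^2=\mathbb E_0\frac{\ell_{XY}^2}{\ell_X\ell_Y}\le4\,\mathbb E_0\ell_{XY}^2\le4\,\mathbb E\,e^{|Z\cap Z'|/2}\le4\sum_{j\ge0}(\sqrt e/2)^j<\infty,$$
where $Z'$ is an independent copy of $Z$. The bound does not depend on $k$, and functions of finitely many coordinates are dense in $L^2$. The argument for part 2 of Corollary 2.3 thus gives $\sum_jc_j^2<\infty$.

Let $\psi$ be as in the statement and put $\pi_v=P(v\in Z\mid\psi)$. At the empty string, put $\pi_{\mathrm{root}}=P(Z\ne\emptyset\mid\psi)$, so that $\pi_v=\pi_{v0}+\pi_{v1}$ throughout. The event $\mathcal E=\{\pi_{\mathrm{root}}\ge1/2\}$ has positive probability.

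On $\mathcal E$, descend from the root, always choosing the child with the larger $\pi_v$ and breaking ties in favour of $0$. Each step retains at least half of $\pi_v$. By absolute continuity, no infinite path is an atom of the conditional law, so $\pi_v\to0$ along the descent. The first string $V=V(\psi)$ with $\pi_V<1/2$ therefore has $\pi_V\ge1/4$.

Take $f=X_V\mathbf 1_{\mathcal E}$ and $g=Y_V\mathbf 1_{\mathcal E}$. On $\mathcal E$, their conditional covariance given $\psi$ is $w=\pi_V(1-\pi_V)/4\ge3/64$, and both conditional variances equal $1+w$. Hence
$$\rho_\psi^{\max}\ge\frac{\mathbb E[w\mid\mathcal E]}{1+\mathbb E[w\mid\mathcal E]}\ge\frac3{67}.\qquad∎$$
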